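# Minimizing the Sum of Two M-convex Functions from Values of the Sum — Limits of Descent Methods in Discrete Optimization —

Claude

*Autonomous unpublished manuscript*

**Keywords:** M-convex intersection, query complexity, descent method, gross substitutes, discrete optimization

## Abstract

The sum of two M-convex functions can be minimized in polynomial time when each summand can be evaluated. We prove that $\Omega(2^{n/2})$ evaluations are necessary when only the sum can be evaluated. This holds for randomized algorithms and for M$^\natural$-convex summands that are finite on $\{0,1\}^n$, even if the sum takes integer values in $[-1,n^2]$ and the order of the values of each summand is known.

For finite-valued summands on $\{0,1\}^n$ with second differences at most $\Delta$, we also bound the cost of approximation. Descent by $k$-exchanges reaches error $3n\Delta/k$ with $n^{O(k)}$ comparisons, whereas expected error below $n\Delta/(128k)$ requires $2^{\Omega(k)}$ evaluations for $k\le n/2$. Exponential lower bounds are given as well for infimal convolutions of two L-convex functions on a known unbounded domain, and for semistrictly quasi L-convex functions on a partly unknown domain.

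## 1 Introduction

A descent method treats its objective function as a black box. It inspects some neighbors of the current point and moves to a better one, without asking how the function was put together. A basic task of discrete convex analysis [11] is to determine for which functions such methods succeed.

A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain $\mathrm{dom}\,f$ is *M-convex* if it has the following exchange property, in which $\chi_u$ is the unit vector of $u\in V$:

**(M-EXC)** For $x,y\in\mathrm{dom}\,f$ and $u$ with $x(u)>y(u)$, there is $v$ with $x(v)<y(v)$ such that
$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

Murota–Shioura [12] observed that descent methods for M-convex functions use only the order of the function values. They introduced quasi M-convexity and quasi L-convexity to isolate what these methods need. They also noted that quasi M-convexity is lost under addition [12, Remark 3.19].

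Addition, however, accounts for much of the power of the theory. Minimizing $F=f_1+f_2$ for M-convex $f_1,f_2$ is the *M-convex intersection problem*. It contains weighted matroid intersection and the optimal division of goods between two agents with gross substitutes valuations. It is solvable in polynomial time [10, 11], but the known algorithms evaluate $f_1$ and $f_2$ separately. This raises the following question:

> Can $F$ be minimized efficiently as a black box, as a single M-convex function can? If not, does it help to know the order of the values of each summand?

Earlier results point toward a positive answer.

- Bérczi–Király–Yamaguchi–Yokoi [2] solve weighted matroid intersection in strongly polynomial time from an oracle for the sum of the two rank functions. This is the closest result known to us.
- Hirai–Iwamasa–Murota–Živný [7] recover suitable summands from the sum for a class of quadratic functions.
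- Cohen-Addad et al. [3] solve weighted matroid intersection, for given matroids, by comparing the weights of common independent sets.

The main aim of this paper is to show that the answer to both parts of the question is negative. We use M$^\natural$-convex functions, the standard equivalent variant of M-convex functions, and call the sum of two of them *M$^\natural_2$-convex*. The lower bound follows from a structural fact.

**Theorem 1.1.** *For every even $n\ge2$ there are an M$^\natural_2$-convex function $F_0:\{0,1\}^n\to\{0,1,\dots,n^2\}$ and $2^{n/2}$ zeros of $F_0$ with the following property. If the value at any one of these zeros is changed to $-1$, and all other values are kept, then the function remains M$^\natural_2$-convex.*

Thus black-box minimization of $F$ contains unstructured search among $2^{n/2}$ points. We derive the following results.

(i) Exact minimization requires $\Omega(2^{n/2})$ evaluations of $F$, and so does the verification of the minimum value. Knowing the order of the values of both summands does not help (Theorem 4.1).

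(ii) M$^\natural_2$-convexity has no local characterization, even with neighborhoods of diameter proportional to $n$ (Theorem 3.5). This contrasts with the local exchange theorems for M-convex and semistrictly quasi M-convex functions [12, Ths. 3.24, 3.26].

(iii) For additive approximation with finite-valued summands on $\{0,1\}^n$, descent by $k$-exchanges is the best black-box method, up to a factor $O(\log n)$ in the exponent of the number of queries (Theorems 4.4 and 4.6). The method uses comparisons only, so it applies to every strictly increasing transform of $F$.

In our construction, each summand is the cost of shifting items along a line of $n/2$ stations. If some station holds a wrong number of items, the two summands shift items at exactly the same stations, and the hidden parts of their costs cancel. They can behave differently only when a shift runs along the whole line.

We also treat the L-convex counterpart of the sum, namely the infimal convolution of two L-convex functions (Theorem 5.1). Finally, we consider the question with which [12] ends: whether the minimization step for semistrictly quasi L-convex functions can be done in polynomial time. Theorem 5.2 shows that it cannot when the effective domain is only partly known. We do not settle that question for functions that are finite on a known L-convex set.

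Section 2 collects the known results that we use. Section 3 contains the construction, and Section 4 the bounds for minimization. Section 5 deals with the two extensions of L-convexity.

## 2 Review of Known Results

### 2.1 Notation and the Oracle Model

Let $V$ be a finite set with $|V|=n$. We identify $X\subseteq V$ with its characteristic vector $\chi_X$. A function on $2^V$ is identified with a function on $\mathbf Z^V$ that equals $+\infty$ outside $\{0,1\}^V$. For $p\in\mathbf R^V$ we write $p(X)=\sum_{v\in X}p(v)$ and $f[p](x)=f(x)+\langle p,x\rangle$. The symbol $[\,\cdot\,]$ applied to a statement is $1$ if the statement is true and $0$ otherwise.

An *evaluation* returns $F(x)$ for a chosen point $x$. A *comparison* returns the sign of $F(x)-F(y)$. Algorithms may be adaptive and randomized, and the lower bounds allow unlimited computation. They all use the following standard argument (cf. Jensen–Korte [8]).

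**Lemma 2.1.** *Let $F_0$ be a fixed function. For a random parameter $\omega$, let $F_\omega$ be a function that agrees with $F_0$ outside a set $H_\omega$. Suppose that $\Pr[x\in H_\omega]\le\eta$ for every point $x$. Then an algorithm that makes at most $Q$ evaluations of $F_\omega$ outputs a point of $H_\omega$ with probability at most $(Q+1)\eta$.*

*Proof.* Fix the random choices of the algorithm and run it on $F_0$ for at most $Q$ evaluations. Its queries and its output form a list of at most $Q+1$ points that does not depend on $\omega$. If $H_\omega$ misses this list, then the run on $F_\omega$ is the same, and its output is outside $H_\omega$. □

We also use Hoeffding's bound: if $d$ is the sum of $m$ independent uniform bits, then
$$\Pr[d<m/4]\le e^{-m/8}.\tag{2.1}$$

### 2.2 M-convex Functions

A function $f$ on $\mathbf Z^V$ is *M$^\natural$-convex* if the function on $\mathbf Z\times\mathbf Z^V$ that equals $f(x)$ at $(-x(V),x)$, and $+\infty$ elsewhere, is M-convex. The following facts are in [11, Chap. 6].

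- M$^\natural$-convexity is preserved by positive scaling, by addition of a linear function, by the substitution $x\mapsto\mathbf 1-x$, and by sums over disjoint sets of variables.
- The restriction of an M$^\natural$-convex function to an integer interval is M$^\natural$-convex. Its restriction to a hyperplane $x(V)=r$ is M-convex. In both cases the restricted domain is assumed nonempty.
- An M$^\natural$-convex function $f:2^V\to\mathbf R$ is supermodular. That is, its *second differences*
$$f(X+u+v)-f(X+u)-f(X+v)+f(X)\qquad(u,v\in V\setminus X,\ u\ne v)$$
are nonnegative.

**Theorem 2.2** ([11, Secs. 2.2 and 9.6]). *Consider a directed graph with a set $S$ of terminals. Each arc has a bounded integer interval of allowed flow values and a convex cost function. For $x\in\mathbf Z^S$, let $f(x)$ be the minimum cost of an integer flow whose net outflow is $x$ on $S$ and zero elsewhere. If $\mathrm{dom}\,f\neq\emptyset$, then $f$ is M-convex.*

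**Theorem 2.3** ([10, Part I]). *Let $f$ be M-convex with $\mathrm{dom}\,f\subseteq\{0,1\}^V$. Let $B\in\mathrm{dom}\,f$ and $B'\subseteq V$ with $|B'|=|B|$. Give the pair $(u,v)\in(B\setminus B')\times(B'\setminus B)$ the weight $f(B-u+v)-f(B)$. Then $f(B')-f(B)$ is at least the minimum weight of a perfect matching between $B\setminus B'$ and $B'\setminus B$. Equality holds if this minimum is finite and is attained by exactly one matching.*

**Theorem 2.4** ([4], [10, Part I]; see [11, Chaps. 4, 6 and 8]).

(i) *Let $f_1,f_2$ be M-convex, with effective domains that lie in $\{0,1\}^V$ and intersect. Then $\arg\min(f_1+f_2)$ is the family of common bases of two matroids.*

(ii) *The convex hull of the common bases of two matroids is the intersection of their base polytopes.*

(iii) *The tangent cone of a matroid base polytope at a base $B$ is generated by those vectors $\chi_v-\chi_u$ $(u\in B,\ v\notin B)$ for which $B-u+v$ is a base.*

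### 2.3 L-convex Functions

A function $g:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with $\mathrm{dom}\,g\ne\emptyset$ is *L-convex* if it satisfies the following two conditions, where $\wedge$ and $\vee$ denote componentwise minimum and maximum:

**(SBM)** $g(p)+g(q)\ge g(p\wedge q)+g(p\vee q)$ for all $p,q$.

**(TRF)** There is $r\in\mathbf R$ such that $g(p+\mathbf 1)=g(p)+r$ for all $p$.

Let $V=\{v_0\}\cup U$ with $v_0\notin U$. For $\rho:2^U\to\mathbf R\cup\{+\infty\}$, define
$$g_\rho(p)=\begin{cases}\rho(S)&(p-p(v_0)\mathbf 1=\chi_S,\ S\subseteq U),\\+\infty&(\text{otherwise}).\end{cases}\tag{2.2}$$
If $\rho$ is submodular and is finite somewhere, then $g_\rho$ is L-convex with $r=0$ [11, Chap. 7].

## 3 Sums of M-convex Functions with a Hidden Minimizer

### 3.1 Definition of the Summands

Let $n=2m$, and partition $V$ into pairs $P_1,\dots,P_m$. For $X\subseteq V$, put $n_i=|X\cap P_i|$. We call $X$ a *transversal* if $n_i=1$ for all $i$. Put $W=2m$.

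Let $c\in\{0,1\}^V$, and let $\theta$ be a real number with $|\theta|\le m$. A *shift* of $X$ consists of a number $z_0\in\{0,1\}$ and a subset $Z\subseteq X$ such that $z_i=|Z\cap P_i|$ is at most $1$ for $i=1,\dots,m$. Its *cost* is
$$\theta z_0+c(Z)+W\sum_{i=1}^m\bigl|\,n_i+z_{i-1}-z_i-1\,\bigr|.\tag{3.1}$$
We define $f_{c,\theta}(X)$ to be the minimum cost of a shift of $X$.

The interpretation is as follows. Station $i$ starts with the items of $X\cap P_i$ and wants to end with exactly one item. It may pass one of its own items to the next station, and station $m$ may pass one out of the line. One item may be supplied to station $1$ from outside, at price $\theta$.

**Lemma 3.1.** *The function $f_{c,\theta}:2^V\to\mathbf R$ is M$^\natural$-convex, and its values lie in $[-m,2m^2]$. Adding one element to $X$ changes its value by at most $W$. In particular, its second differences are at most $2W$.*

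*Proof.* Take a network with the nodes $v\in V$, the nodes $a_i,b_i$ $(1\le i\le m)$, and one more node $o$. Write $a_{m+1}=o$. The arcs are given in Table 1.

**Table 1: Arcs of the network** $(1\le i\le m,\ v\in P_i)$

| arc | allowed flow $\xi$ | cost |
|---|---|---|
| $v\to a_i$ | $0,1$ | $0$ |
| $v\to b_i$ | $0,1$ | $c(v)\xi$ |
| $b_i\to a_{i+1}$ | $0,1$ | $0$ |
| $o\to a_1$ | $0,1$ | $\theta\xi$ |
| $a_i\to o$ | $0,1,2,3$ | $W\lvert\xi-1\rvert$ |

The terminals are $V\cup\{o\}$. Integer flows with net outflow $\chi_X$ on $V$ and $-|X|$ at $o$ correspond to the shifts of $X$, with equal costs. Here $Z$ consists of the elements that send flow to some $b_i$, and $z_0$ is the flow on $o\to a_1$. Theorem 2.2 and restriction to $\{0,1\}^V$ give M$^\natural$-convexity.

Every shift costs at least $-m$, and the empty shift costs at most $Wm=2m^2$.

If we add $v$ to $X$ and keep the shift, then one term of the sum in (3.1) changes, so the cost rises by at most $W$. Suppose that we delete $v$ from $X$, and also from $Z$ if it lies there. Again at most one term of the sum changes, and $c(Z)$ does not rise. Hence the cost rises by at most $W$ in this case too. □

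### 3.2 Values of the Sum

Fix $X\subseteq V$. A *run* of $X$ is a pair of integers $(s,t)$ with $0\le s<t\le m+1$ such that

- $s=0$ or $n_s=2$,
- $t=m+1$ or $n_t=0$,
- $n_i=1$ for $s<i<t$.

The pair $(0,m+1)$ is a run exactly when $X$ is a transversal, and then it is the only run. Different runs have disjoint index sets $\{s,\dots,t-1\}$. Each $i\in\{1,\dots,m\}$ is an end of at most one run.

Put $c_0=\theta$, and put $c_i=\min\{c(v)\mid v\in X\cap P_i\}$ whenever $n_i\ge1$. Let $e(X)$ be the number of indices $i\in\{1,\dots,m\}$ with $n_i\ne1$. For a run $(s,t)$, define
$$\delta(s,t)=\sum_{i=s}^{t-1}c_i-W\bigl([s>0]+[t\le m]\bigr).$$

**Lemma 3.2.** *We have*
$$f_{c,\theta}(X)=\begin{cases}\min\{0,\ \theta+c(X)\}&(X\text{ is a transversal}),\\[2pt] We(X)+\displaystyle\sum_{\text{runs }(s,t)}\delta(s,t)&(\text{otherwise}).\end{cases}$$

*Proof.* Fix $z=(z_0,\dots,z_m)\in\{0,1\}^{m+1}$ with $z_i=0$ whenever $n_i=0$. The best choice of $Z$ makes the first two terms of (3.1) equal to $\sum_{i:z_i=1}c_i$. The $i$-th term of the sum in (3.1) is
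$$\bigl|\,n_i+z_{i-1}-z_i-1\,\bigr|=\begin{cases}1-z_{i-1}&(n_i=0),\\ |z_{i-1}-z_i|&(n_i=1),\\ 1+z_{i-1}-z_i&(n_i=2).\end{cases}\tag{3.2}$$

Divide $\{i\mid z_i=1\}$ into maximal intervals. Subdivide these so that every member $i$ with $n_i=2$ starts an interval. Each resulting interval $\{s,\dots,t-1\}$ has $n_i=1$ for $s<i<t$. By (3.2), the cost of the shift is
$$We(X)+\sum_{\text{intervals}}\Bigl(\sum_{i=s}^{t-1}c_i+W(A_s+B_t)\Bigr),\tag{3.3}$$
where
$$A_s=\begin{cases}0&(s=0),\\-1&(n_s=2),\\+1&(n_s=1),\end{cases}\qquad B_t=\begin{cases}0&(t=m+1),\\-1&(n_t=0),\\+1&(n_t\ge1).\end{cases}$$

If $(s,t)$ is a run, then its term in (3.3) is $\delta(s,t)$.

If $(s,t)$ is not a run, then $A_s=1$ or $B_t=1$, and its term is nonnegative. Indeed, for $s\ge1$ we have $A_s+B_t\ge0$, and all the $c_i$ involved are nonnegative. For $s=0$ we have $B_t=1$, so the term is at least $\theta+W\ge0$.

Conversely, any collection of runs arises as the collection of intervals of a shift. Therefore
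$$f_{c,\theta}(X)=We(X)+\sum_{\text{runs }(s,t)}\min\{0,\delta(s,t)\}.$$
For a transversal this is the stated formula. For every run other than $(0,m+1)$ we have $\delta(s,t)\le|\theta|+m-W\le0$, which gives the other case. □

We now define $F_0$. Put $F_0(X)=0$ if $X$ is a transversal. Otherwise, let $e_0(X)$ be the number of indices $i\in\{1,\dots,m\}$ with $n_i\ne1$ that are not an end of any run, and put
$$F_0(X)=2We_0(X)+\sum_{\text{runs }(s,t)}(t-s-1).\tag{3.4}$$
Each index $i$ contributes at most $2W$ to (3.4). Hence $F_0$ takes integer values between $0$ and $2Wm=n^2$.

For a transversal $T$ and a number $\lambda\in[0,m]$, define
$$f_1=f_{\chi_{V\setminus T},\,-\lambda},\qquad f_2=f_{\chi_T,\,\lambda},\qquad F_{T,\lambda}=f_1+f_2.\tag{3.5}$$
By Lemma 3.1, the function $F_{T,\lambda}$ is M$^\natural_2$-convex.

**Theorem 3.3.** *For every transversal $T$ and every $\lambda\in[0,m]$,*
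$$F_{T,\lambda}(X)=\begin{cases}\min\{0,\ |X\setminus T|-\lambda\}&(X\text{ is a transversal}),\\ F_0(X)&(\text{otherwise}).\end{cases}$$

*Proof.* If $X$ is a transversal, then Lemma 3.2 gives
$$f_1(X)=\min\{0,\ |X\setminus T|-\lambda\},\qquad f_2(X)=\min\{0,\ \lambda+|X\cap T|\}=0.$$

Suppose that $X$ is not a transversal. Its runs do not depend on $c$ or $\theta$. Let $c_i$ and $c'_i$ be the numbers associated with $f_1$ and $f_2$. Then
$$c_i+c'_i=\begin{cases}0&(i=0),\\0&(n_i=2),\\1&(n_i=1).\end{cases}$$
The middle case holds because $P_i$ has one element in $T$ and one outside $T$. So the two values $\delta(s,t)$ of a run add up to
$$(t-s-1)-2W\bigl([s>0]+[t\le m]\bigr).$$
Summing over the runs and adding $2We(X)$ gives (3.4). □

*Proof of Theorem 1.1.* We have $F_{T,0}=F_0$, so $F_0$ is M$^\natural_2$-convex. For each of the $2^m$ transversals $T$, the function $F_{T,1}$ equals $-1$ at $T$ and equals $F_0$ everywhere else. □

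**Remark 3.4.** Restricting $f_1$ and $f_2$ to the sets of cardinality $m$ gives M-convex functions whose effective domain consists of all $m$-subsets of $V$. Every transversal lies in this domain. Hence Theorem 1.1 and Theorem 4.1 below also hold for sums of two M-convex functions on this fixed domain. □

### 3.3 Failure of Local Characterization

**Theorem 3.5.** *For every sufficiently large even $n$, there is a function $F:\{0,1\}^n\to\mathbf Z$ that is not M$^\natural_2$-convex but, on each subset of $\ell_1$-diameter less than $n/4$, agrees with some M$^\natural_2$-convex function.*

*Proof.* Fix a transversal $T_0$. At least $2^m/(m+1)$ transversals $T$ satisfy $|T\setminus T_0|=\lfloor m/2\rfloor$. By (2.1), a greedy choice among them gives a family $\mathcal C$ such that $|T\setminus T'|\ge m/4$ for distinct $T,T'\in\mathcal C$, and
$$|\mathcal C|\ge e^{m/8}/(m+1)>2m^2.$$

For $\mathcal D\subseteq\mathcal C$, let $F_{\mathcal D}$ equal $-1$ on $\mathcal D\cup\{T_0\}$ and equal $F_0$ elsewhere. A set of $\ell_1$-diameter less than $n/4=m/2$ contains at most one member of $\mathcal C\cup\{T_0\}$. On such a set, $F_{\mathcal D}$ agrees with $F_0$ or with some $F_{T,1}$. It remains to find one $F_{\mathcal D}$ that is not M$^\natural_2$-convex.

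Let $K_{\mathcal D}$ be the cone generated by the vectors $\chi_T-\chi_{T_0}$ $(T\in\mathcal D)$. These vectors are exactly the vertices of the section of $K_{\mathcal D}$ by the hyperplane $y(V\setminus T_0)=\lfloor m/2\rfloor$. Hence the cones $K_{\mathcal D}$ are distinct, and there are more than $2^{2m^2}$ of them.

Suppose that $F_{\mathcal D}$ is M$^\natural_2$-convex. Restrict its summands to the $m$-subsets of $V$ and apply Theorem 2.4. Then $K_{\mathcal D}$ is the intersection of the tangent cones at $T_0$ of two base polytopes. Each of these cones is determined by a subset of $T_0\times(V\setminus T_0)$. So at most $2^{2m^2}$ of the functions $F_{\mathcal D}$ are M$^\natural_2$-convex. □

## 4 Minimization of Sums of M-convex Functions

### 4.1 Lower Bounds

**Theorem 4.1.** *Let $n$ be even. Consider the functions $F=f_1+f_2$ with integer values in $[-1,n^2]$, where $f_1,f_2:2^V\to\mathbf Z$ are M$^\natural$-convex.*

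(i) *An algorithm that finds a minimizer of every such $F$ with probability at least $2/3$ makes at least $\frac23\,2^{n/2}-1$ evaluations of $F$ in the worst case.*

(ii) *For one such $F$, no collection of fewer than $2^{n/2}$ of its values determines $\min F$ within this class.*

(iii) *Both statements remain true if the signs of $f_j(X)-f_j(Y)$ are given in advance for $j=1,2$ and all $X,Y\subseteq V$.*

*Proof.* (i): Choose a transversal $T$ uniformly at random. The unique minimizer of $F_{T,1}$ is $T$. Apply Lemma 2.1 with $H_T=\{T\}$ and $\eta=2^{-m}$.

(ii): Take $F=F_0$, whose minimum is $0$. Any collection of fewer than $2^m$ sets omits some transversal $T$. The function $F_{T,1}$ agrees with $F_0$ on this collection and has minimum $-1$.

(iii): Write $V=\{v_1,\dots,v_n\}$ and put $p(v_j)=4m^2\,2^j$. Replace the summands in (3.5) by $f_1[p]$ and $f_2[-p]$. This does not change their sum. For $X\ne Y$ we have $|p(X)-p(Y)|>3m^2$, whereas $|f_j(X)-f_j(Y)|\le3m^2$ by Lemma 3.1. Hence the new summands order the sets as $p$ and $-p$ do, for every $T$ and $\lambda$. □

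**Remark 4.2.** Theorem 1.1 also transfers other lower bounds for unstructured search. By [1], a quantum algorithm needs $\Omega(2^{n/4})$ queries.

Suppose instead that $F$ is given by a Boolean circuit and is promised to be M$^\natural_2$-convex. Take a formula in $m$ variables with at most one satisfying assignment, and identify assignments with transversals. Subtract $1$ from $F_0$ at the satisfying assignment, if there is one. The resulting function is M$^\natural_2$-convex, and a circuit for it can be built in polynomial time. By Valiant–Vazirani [14], a polynomial-time minimization algorithm would imply $\mathrm{NP}=\mathrm{RP}$. □

**Remark 4.3.** With $f_1,f_2$ as in (3.5), put
$$u_1(X)=W|X|-f_1(X)+f_1(\emptyset),\qquad u_2(X)=W|X|-f_2(V\setminus X)+f_2(V).$$
These functions are nondecreasing by Lemma 3.1. They are M$^\natural$-concave, and hence are gross substitutes valuations [6]. The total welfare $u_1(X)+u_2(V\setminus X)$ equals a constant minus $F_{T,\lambda}(X)$. So a planner who observes only total welfare needs $\Omega(2^{n/2})$ trials to divide $n$ goods optimally between two such agents. □

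For $\Delta>0$, let $\mathcal F(n,\Delta)$ be the class of sums of two M$^\natural$-convex functions $2^V\to\mathbf R$, each with second differences at most $\Delta$. The *error* of $X$ is $F(X)-\min F$.

**Theorem 4.4.** *Let $k$ be an integer with $1\le k\le n/2$. Every algorithm that makes at most $\frac12e^{k/8}-1$ evaluations has expected error at least $n\Delta/(128k)$ on some $F\in\mathcal F(n,\Delta)$.*

*Proof.* By scaling, we may assume $\Delta=4k$. Take $r=\lfloor n/(2k)\rfloor\ge n/(4k)$ disjoint subsets $V_1,\dots,V_r$ of $V$, each of size $2k$. On each $V_j$ use the construction with $m=k$ and $\lambda=k/4$, choosing the transversals $T_j$ independently and uniformly. Put
$$F(X)=\sum_{j=1}^rF_{T_j,\lambda}(X\cap V_j).$$
Then $F\in\mathcal F(n,4k)$ by Lemma 3.1. Its error is the sum of the errors on the sets $V_j$.

Fix $j$, and condition on all $T_i$ with $i\ne j$. Let $H$ consist of the sets $X$ for which $X\cap V_j$ is a transversal with $|(X\cap V_j)\setminus T_j|<k/4$. Outside $H$, the $j$-th term equals $F_0(X\cap V_j)\ge0$, whereas its minimum is $-k/4$. By (2.1) and Lemma 2.1, the output lies in $H$ with probability at most $1/2$.

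Thus the expected error on $V_j$ is at least $k/8$. The total expected error is at least $rk/8\ge n/32=n\Delta/(128k)$. □

### 4.2 Algorithm

For an integer $k\ge1$, define the neighborhood
$$N_k(X)=\{Y\subseteq V\mid |X\setminus Y|\le k,\ |Y\setminus X|\le k\}.$$
Descent with such neighborhoods is known to approximate matroid intersection problems; see Lee–Sviridenko–Vondrák [9]. The next lemma gives the estimate needed here. Its Claim 2 is the shortest-cycle argument of Fujishige [5] and Murota [10, Part II].

**Lemma 4.5.** *Let $F\in\mathcal F(n,\Delta)$. If the error of $X$ is at least $3n\Delta/k$, then some $Y\in N_k(X)$ satisfies $F(Y)\le F(X)-\Delta/k$.*

*Proof.* Let $F=f_1+f_2$. Add a set $D$ of $n$ dummy elements. For $B\subseteq V\cup D$ with $|B|=n$, put $\tilde f_j(B)=f_j(B\cap V)$. These two functions are M-convex by the facts in Section 2.2. Extend $X$ and a minimizer of $F$ by dummy elements to $n$-element sets $B$ and $B_*$.

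For $u\in B\setminus B_*$ and $v\in B_*\setminus B$, write
$$w_j(u,v)=\tilde f_j(B-u+v)-\tilde f_j(B)=\alpha_j(u)+\beta_j(v)-s_j(u,v).\tag{4.1}$$
Here $\alpha_j(u)=f_j(X-u)-f_j(X)$ and $\beta_j(v)=f_j(X+v)-f_j(X)$, and both are zero for dummy elements. Each $s_j(u,v)$ is either zero or a second difference of $f_j$. Hence $0\le s_j(u,v)\le\Delta$.

Form a directed graph on $(B\setminus B_*)\cup(B_*\setminus B)$. For each pair $(u,v)$ as above, it has an arc $u\to v$ of weight $w_1(u,v)$ and an arc $v\to u$ of weight $w_2(u,v)$.

**Claim 1:** Some directed cycle has at most $2k$ nodes and mean arc weight at most $-\Delta/(2k)$.

[Proof of Claim 1] Apply Theorem 2.3 to $\tilde f_1$ and $\tilde f_2$. The two matchings form a cover of the nodes by disjoint cycles, of total weight at most $-3n\Delta/k$.

Consider a cycle with $2\ell>2k$ nodes. By deleting arcs of the second kind, cut it into $\lceil\ell/k\rceil\le2\ell/k$ paths with at most $2k$ nodes each. Close each path by an arc of the second kind. Every node still meets exactly one arc of each kind, so the total of the $\alpha$- and $\beta$-terms in (4.1) is unchanged. The weight therefore rises by at most $\Delta$ for each deleted arc.

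After doing this for all long cycles, we have a cover of weight at most $-3n\Delta/k+2n\Delta/k=-n\Delta/k$. It has at most $2n$ arcs, so one of its cycles is as required. [End of Claim 1]

Among the cycles that use only nodes of the cycle in Claim 1, choose $C$ of minimum mean weight $\mu$. Subject to this, let $C$ have as few nodes as possible. Let $M_1$ and $M_2$ be its arcs of the first and the second kind.

**Claim 2:** For $j=1,2$, the matching $M_j$ is the unique perfect matching of minimum $w_j$-weight on the nodes of $C$.

[Proof of Claim 2] By symmetry, take $j=1$. Suppose that a perfect matching $M'_1\ne M_1$ has weight no greater than that of $M_1$. The multiset consisting of $M_1$, $M_1'$ and two copies of $M_2$ has mean weight at most $\mu$. It has equal indegree and outdegree at every node.

An arc of $M'_1\setminus M_1$ and a path in $C$ form a cycle $C'$ with fewer nodes than $C$. The remaining arcs of the multiset decompose into cycles, each of mean weight at least $\mu$. Hence $C'$ has mean weight at most $\mu$, contrary to the choice of $C$. [End of Claim 2]

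Exchange all nodes of $C$ in $B$ to obtain $B'$, and put $Y=B'\cap V\in N_k(X)$. By Claim 2 and Theorem 2.3, the difference $F(Y)-F(X)$ equals the weight of $C$. This weight is at most $2\mu\le-\Delta/k$. □

The lemma leads to the following algorithm, which needs neither the summands nor the number $\Delta$.

**Algorithm** EXCHANGE_DESCENT$(k)$

**Step 0:** Set $X:=\{v\in V\mid F(\{v\})<F(\emptyset)\}$ and $t:=0$.

**Step 1:** Find $Y\in N_k(X)$ with minimum value $F(Y)$.

**Step 2:** If $F(Y)=F(X)$ or $t=kn^2$, then output $X$ and stop.

**Step 3:** Set $X:=Y$ and $t:=t+1$. Go to Step 1. □

**Theorem 4.6.** *For $F\in\mathcal F(n,\Delta)$, Algorithm* EXCHANGE_DESCENT$(k)$ *outputs a set with error less than $3n\Delta/k$. It accesses $F$ only through $\mathrm O(kn^2(n+1)^{2k})$ comparisons.*

*Proof.* The second differences of $F$ lie in $[0,2\Delta]$. Hence, for every $Y\subseteq V$,
$$0\le F(Y)-F(\emptyset)-\sum_{v\in Y}\bigl(F(\{v\})-F(\emptyset)\bigr)\le2\Delta\binom n2<n^2\Delta.$$
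The initial set minimizes the sum over $v$ in this expression, so its error is less than $n^2\Delta$.

By Lemma 4.5, as long as the error is at least $3n\Delta/k$, Step 1 finds a decrease of at least $\Delta/k$. This cannot happen $kn^2$ times, so the output has error less than $3n\Delta/k$. The number of comparisons follows from $|N_k(X)|\le(n+1)^{2k}$. □

Combining Theorems 4.4 and 4.6 gives the following.

**Corollary 4.7.** *There is an absolute constant $\varepsilon_0>0$ such that, for $1/n\le\varepsilon\le\varepsilon_0$, error at most $\varepsilon n\Delta$ on $\mathcal F(n,\Delta)$ can be reached with $n^{O(1/\varepsilon)}$ comparisons. Reaching it, even in expectation, requires $2^{\Omega(1/\varepsilon)}$ evaluations.*

## 5 Minimization beyond L-convex Functions

In this section, $V=\{v_0\}\cup U$ with $|U|=2m$.

### 5.1 Infimal Convolutions of L-convex Functions

The *infimal convolution* of $g_1$ and $g_2$ is the function
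$$g(p)=\inf\{g_1(q)+g_2(p-q)\mid q\in\mathbf Z^V\}.$$
It is called *L$_2$-convex* if $g_1$ and $g_2$ are L-convex. Under conjugacy, this operation corresponds to the sum of two M-convex functions [11, Chap. 8].

Write $U=\{u_1,w_1,\dots,u_m,w_m\}$, and put $\tau(p)=(p(u_i)-p(w_i))_{i=1}^m$.

**Theorem 5.1.** *For every $\sigma\in\{0,1\}^m$, the function*
$$g^\sigma(p)=\begin{cases}-1&(\tau(p)=\sigma),\\0&(\tau(p)\in\{0,1\}^m\setminus\{\sigma\}),\\+\infty&(\text{otherwise})\end{cases}$$
*is L$_2$-convex. Hence, on the known unbounded domain $\{p\mid\tau(p)\in\{0,1\}^m\}$, minimizing L$_2$-convex functions with success probability $2/3$ requires at least $\frac23\,2^m-1$ evaluations.*

*Proof.* Put
$$I=\{u_i\mid\sigma_i=0\},\qquad J=\{u_i\mid\sigma_i=1\}\cup\{w_i\mid\sigma_i=0\}.$$
Let $\rho(S)=-[S=I\cup J]$ if $I\subseteq S\subseteq I\cup J$, and let $\rho(S)=+\infty$ otherwise. This function is submodular, so $g_1=g_\rho$ in (2.2) is L-convex. Let $g_2(p)=0$ if $\tau(p)=\mathbf 0$, and let $g_2(p)=+\infty$ otherwise. This function is also L-convex.

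Their infimal convolution at $p$ is the minimum of $\rho(S)$ subject to $\tau(\chi_S)=\tau(p)$. The map $S\mapsto\tau(\chi_S)$ is a bijection from $\{S\mid I\subseteq S\subseteq I\cup J\}$ onto $\{0,1\}^m$, and it sends $I\cup J$ to $\sigma$. Thus the convolution is $g^\sigma$. The lower bound follows from Lemma 2.1 with uniform $\sigma$ and $H_\sigma=\{p\mid\tau(p)=\sigma\}$. □

### 5.2 Quasi L-convex Functions

A function $g$ with nonempty effective domain is *semistrictly quasi L-convex* [12] if it satisfies (TRF) and the following condition. As the examples in [12, Sec. 5] require, we impose it on pairs of points in the effective domain.

**(SSQSB)** For $p,q\in\mathrm{dom}\,g$, the inequality $g(p\vee q)\ge g(q)$ implies $g(p\wedge q)\le g(p)$, and the inequality $g(p\wedge q)\ge g(p)$ implies $g(p\vee q)\le g(q)$.

The effective domain of an L-convex function is determined by the numbers
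$$\gamma(u,v)=\sup\{p(u)-p(v)\mid p\in\mathrm{dom}\,g\}\qquad(u,v\in V).$$
When they are finite and given, the function can be minimized in polynomial time [11, Chaps. 5 and 10]. These numbers do not suffice in the quasi L-convex case. The proof hides a set in a submodular function, in the manner of Svitkina–Fleischer [13].

**Theorem 5.2.** *Let $m\ge2$. Suppose that an algorithm is given a point of $\mathrm{dom}\,g$ and all the numbers $\gamma(u,v)$, and has no other access to $g$ than evaluation. Suppose that it minimizes, with probability at least $2/3$, every semistrictly quasi L-convex $g$ with $r=0$ and $\gamma\le1$. Then it makes at least $\binom{2m}{m}/(6m^2)-1$ evaluations in the worst case.*

*Proof.* For an $m$-subset $R$ of $U$, define
$$\rho_R(S)=\min\{a,\ m-a-1\}+\min\{b,\ m-b+1\},\qquad a=|S\cap R|,\quad b=|S\setminus R|.$$
Both terms are concave functions of a cardinality, so $\rho_R$ is submodular. Expanding the minima gives
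$$\rho_R(S)=\min\{|S|,\ 2m-|S|,\ |S\triangle R|-1,\ |S\triangle(U\setminus R)|+1\}.\tag{5.1}$$

Let $g_R$ be obtained from $g_{\rho_R}$ by replacing every value greater than $1$ with $+\infty$. For $p,q\in\mathrm{dom}\,g_R$, either premise in (SSQSB) also holds for $g_{\rho_R}$. The corresponding conclusion then holds for $g_{\rho_R}$ by (SBM), and it involves only values at most $1$. Hence $g_R$ is semistrictly quasi L-convex.

By (5.1), the set $R$ is the unique minimizer of $\rho_R$. All sets of size at most $1$ lie in the domain. So $\mathbf 0\in\mathrm{dom}\,g_R$, and the numbers $\gamma(u,v)$ do not depend on $R$.

Let $H_R$ consist of the points that represent, as in (2.2), a set $S$ with $|S\triangle R|\le2$ or $S=U\setminus R$. By (5.1), outside $H_R$ the function $g_R$ agrees with a function that does not depend on $R$. Each point lies in $H_R$ for at most $2+2m+\binom{2m}{2}\le4m^2$ sets $R$. Apply Lemma 2.1 with uniform $R$ and $\eta=4m^2/\binom{2m}{m}$. □

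**Remark 5.3.** For these functions, Step 1 of Algorithm SCALING_DESCENT_L in [12] is the whole minimization problem. That step therefore has no polynomial-time implementation with the input of Theorem 5.2. The proof relies on hiding a part of the effective domain, and gives no lower bound when the domain is known. The bounds in Section 4, in contrast, hold for functions that are finite on the whole cube. □
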